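# Noise Does Not Make Constrained Steepest Descent Polynomial: A Smoothed Lower Bound for Perceptron Learning

Claude

*Autonomous unpublished manuscript*

**Abstract** — *Perantonis and Virvilis proposed training the perceptron along steepest feasible directions and asked whether their algorithm runs in polynomial time. We show that it does not, even in the sense of smoothed analysis. For every large dimension $N$ and every $\sigma\le1/2$, we construct a training set of polynomial size with inputs of length at most $2\sqrt N$. After independent Gaussian noise of variance $\sigma^2$ is added to every input component, the set is, with high probability, separable and learned by Rosenblatt's rule in fewer than $N$ updates. Yet the algorithm, run in exact arithmetic from zero weights, needs $N^{\Omega(\log N/\log\log N)}$ epochs. For fixed $\sigma>0$, the same bound holds from uniformly random initial weights with probability at least $1/2-o(1)$. The descent itself is made to measure and cancel the noise. It also follows that the gravitational method for linear programming, with a point particle, has superpolynomial smoothed complexity.*

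**Keywords** — Perceptron, feasible directions, smoothed analysis, gravitational method, lower bounds.

## 1 INTRODUCTION

Training a single-layer perceptron amounts to solving a system of linear inequalities. The rule of Rosenblatt (1962) does this slowly when the margin is small. Perantonis and Virvilis (2000) proposed a parameter-free alternative, which we call constrained steepest descent (CSD). It follows the steepest direction for the perceptron cost among those that lose no correctly classified pattern. They proved finite termination, found their experiments compatible with polynomial running time, and singled out a proof of this as an important problem.

There is reason to doubt the hypothesis in the worst case. While the set of misclassified patterns is fixed, CSD is the gravitational method for linear programming (Murty, 1986; Chang & Murty, 1989) with a point particle. Morin, Prabhu and Zhang (2001) showed that this method can take exponentially many steps. However, worst-case examples say little about measured data, and Perantonis and Virvilis themselves suggest adding noise to the patterns to lift degeneracies.

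The natural form of their hypothesis is therefore polynomial *smoothed* complexity, in which an arbitrary instance is perturbed at random. The shadow vertex simplex method has this property (Spielman & Teng, 2004; Bach & Huiberts, 2025), and Rosenblatt's rule has it with high probability (Blum & Dunagan, 2002). Superpolynomial smoothed lower bounds are known for policy iteration (Christ & Yannakakis, 2023) and for some executions of a local search for Max-Cut (Michel & Scott, 2024). Both constructions use a sparse structure whose zero entries are not perturbed. A smoothed training set has no such protected structure.

In this paper we refute the smoothed hypothesis. For any number $P$ of patterns between $N^{1/3}$ and $N^{100}$, we construct inputs with root mean square component at most $2$ that remain hard under Gaussian noise of any standard deviation up to $1/2$ in every component. Started from zero weights, and with its directions computed exactly, CSD takes $N^{\Omega(\log N/\log\log N)}$ epochs with high probability. For a fixed positive noise level, the bound also holds with probability at least $1/2-o(1)$ under the random initialization of the original experiments. In neither case is the starting point adapted to the noise. We know of no earlier superpolynomial smoothed lower bound for CSD or for the gravitational method.

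The construction borrows ideas from other fields. Measuring an offset digit by digit and subtracting it is standard in analog circuits, as is dithering. The impossibility of a clean threshold decision in continuous time is discussed by Lamport (2012). Hierarchical error correction recalls Gács (1986), and Michel and Scott (2024) also tune noisy quantities by selecting subsets. Here the selection is made by a deterministic convex descent.

Section 2 describes the algorithm and the dynamics of its slacks. Section 3 presents the construction and section 4 analyzes it. Section 5 turns it into a training set and proves the main theorem. Section 6 concludes.

## 2 TERMINOLOGY AND BACKGROUND

We write $|\cdot|$ for Euclidean length, and $\|\cdot\|$ for the maximum norm of a vector or the maximum absolute row sum of a matrix. The all-ones vector is $\mathbf 1$.

### 2.1 The Algorithm

An input $x_p\in\mathbb R^N$ with label $Y_p=\pm1$ gives the pattern $d_p=Y_p(x_p,1)$. Its *slack* at the weight vector $W$ is $s_p=W^Td_p-\epsilon_p$, where $\epsilon_p>0$ is an offset. The pattern is *wrong* if $s_p<0$, *right* if $s_p\ge0$, and *active* if $s_p=0$.

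In each epoch CSD forms the sum $g$ of the wrong patterns. It moves along the projection $v$ of $g$ on the cone $\{v: v^Td_p\ge0\text{ for all active }p\}$, as follows:

- If the ray first meets the hyperplane of a right pattern, the algorithm stops on it ("Moving Near").
- Otherwise it crosses all wrong hyperplanes that precede the first right one ("Fast Moving"). If no right hyperplane lies ahead, it may stop anywhere beyond the last wrong one.

### 2.2 Smoothed Training Sets

Given base inputs $\bar x_p$, the algorithm receives
$$x_p=\bar x_p+\sigma\xi_p+\zeta_p,\qquad |\zeta_p|\le N^{1/6}. \tag{1}$$
The $\xi_p$ are independent standard Gaussian vectors. The $\zeta_p$ are arbitrary and may depend on the noise; the usual smoothed model has $\zeta_p=0$. The offsets are either all equal to some $\epsilon\in(0,1]$ or independent and uniform in $(0,\epsilon)$.

### 2.3 Slack Dynamics

A *system* is a pair $(Q,c)$ indexed by a finite set of *nodes*, with $Q$ symmetric and $\|Q-I\|\le1/5$. Its *velocity* at a state $s\ge0$ is the unique minimizer $u$ of $\frac12u^TQu+c^Tu$ subject to $u_i\ge0$ whenever $s_i=0$. With $\lambda=Qu+c$, the velocity is characterized by these constraints together with
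$$\lambda\ge0,\qquad \lambda_i=0\ \text{ unless }\ s_i=u_i=0. \tag{2}$$
A node with $s_i=u_i=0$ is *held*. The state moves with constant velocity until a positive coordinate reaches zero. We call this event a *landing*. The minimum value depends only on the set of zero coordinates and increases strictly at each landing, so there are finitely many landings. Section 5 identifies landings with Moving Near epochs.

By uniqueness, a velocity can be verified by setting some zero nodes at rest, solving for the others, and checking (2). For a set $A$ of nodes, $u_A$ is the velocity of the system $(Q_{AA},F)$, where
$$F=c_A+Q_{A,A^c}\,u_{A^c}$$
is the *force* on $A$. A positive force pushes a node towards zero.

**Lemma 1:** For any set $A$ of nodes:

(a) $\|u_A\|\le\frac54\|F\|$.

(b) If all $F_i$ lie in $[0.9V,1.1V]$ for some $V>0$, the zero nodes of $A$ are held and the positive ones have $u_i\le-V/2$.

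(c) If all $F_i$ remain at least $\varphi>0$, then $s_A$ reaches zero within time $2|s_A|/\varphi$ and stays there.

**Proof:** On the set $B\subseteq A$ of moving nodes, $u_B=-Q_{BB}^{-1}F_B$. This gives (a). In case (b), part (a) gives $\lambda_i\ge u_i+0.9V-\frac14\cdot1.1V$, and the claim follows from (2). For (c), put $\rho^2=s_A^TQ_{AA}s_A$. Then $\rho\dot\rho=s_A^T(\lambda_A-F)=-s_A^TF\le-\varphi|s_A|$, while $\rho^2\le\frac65|s_A|^2$. ∎

## 3 CONSTRUCTION STRATEGY

### 3.1 General Remarks

Successive Moving Near directions $v,v'$ satisfy $(g-v)^Tv'\le0$ and $g^Tv'=|v'|^2$. Hence $|v-v'|^2\le|v|^2-|v'|^2$. In a superpolynomially long run, almost every change of direction is therefore far smaller than the noise.

Our plan is recursive. Given a system with many landings, we build a larger one that runs it many times at reduced force. The reduction makes the errors relatively larger. So, before each run, the larger system measures the error on every old node and cancels its leading digits. A measurement close to a digit boundary may fail. We shift the boundaries from run to run, so that at least half of the runs succeed for *every* admissible perturbation.

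### 3.2 Parameters and Engines

Let $M$ be a large absolute integer constant and let $R\ge2M$ be a large integer. Put
$$\delta=M^{-R},\quad m=2R+4,\quad \theta=\tfrac1{100},\quad K=\theta^{-m},$$
$$V=\delta^{20},\quad \beta=\delta^{32},\quad \mu=K^{-8},\quad \Delta_r=\delta^{56}M^{-r}\quad(0\le r\le R).$$
In particular $\Delta_0=\delta^{56}$ and $\Delta_R=\delta^{57}$.

The symbol $\tilde O(\delta^k)$ denotes a quantity bounded by $K^C\delta^k$, where $C$ is an absolute constant independent of $M$ and $R$. Only finitely many exponents $C$ occur. Since $K\le10^{5R}$, we can fix $M$ so that $K^C\le\delta^{-1/2}$ for all of them. One power of $\delta$ then outweighs every power of $K$ that we meet.

A system $(Q,c)$ with a distinguished node, its *root*, is an *$(\eta,T)$-engine* if the trajectory of $(Q+E,c+e)$ has at least $T$ distinct landing times in $(0,4]$ whenever:

- $E$ is symmetric, $\|E\|\le\eta$ and $\|e\|\le\Delta_0/8$;
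- the root starts at $1$ and every other node starts in $[0,\delta^{58}]$.

### 3.3 The Amplified System

Let $(Q^\circ,c^\circ)$ be an $(\eta,T)$-engine on the nodes $\mathcal C=\{1,\dots,n\}$, with root $1$. Assume that
$$n\le K,\qquad 3\delta^{59}\le\eta\le\delta^{58},\qquad \|Q^\circ-I\|\le\tfrac1{10}-\tfrac1K,\qquad \|c^\circ\|\le1. \tag{3}$$
Put
$$J=2n,\qquad a_k=\frac{\theta^k}{J},\qquad \omega_j=\frac{j\Delta_R}{J},\qquad \theta'=\frac{\theta(1+\beta)}{1+\beta\theta^2}.$$
The new system $(Q,c)$ has the nodes listed below. New nodes have diagonal entry $1$, entries are completed by symmetry, and unspecified entries are zero.

1. *The root* $0$, with $c_0=1$.
2. *Clock nodes* $(j,k)$, for $1\le j\le J$ and $1\le k\le m$, with
$$c_{(j,k)}=a_k(1-\beta\theta\theta'),\qquad Q_{(j,k),(j,k+1)}=\theta',\qquad Q_{0,(j,1)}=(2+j/J)a_1.$$
3. *The core* $\mathcal C$, with $c_{\mathcal C}=\Delta_0\mathbf 1$ and
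$$Q_{\mathcal{CC}}=\Gamma=Q^\circ+hh^T,\qquad h=-\left(\mu c^\circ-\tfrac32\Delta_0\mathbf 1\right)/a_m.$$
4. *Sensors* $(i,r)$, for $i\in\mathcal C$ and $1\le r\le R$, with $c_{(i,r)}=\delta^{23}$ and $Q_{(i,r),i}=\delta$.
5. *Latches* $(i,r,l)$, for $1\le l<M$, with
$$c_{(i,r,l)}=\delta^2l\Delta_r/\beta\in[\delta^{27},\delta^{26}],\qquad Q_{(i,r,l),(i,r)}=\delta,\qquad Q_{\mathcal C,(i,r,l)}=-(\delta^{30}/l)\,\Gamma_i.$$
Here $\Gamma_i$ is column $i$ of $\Gamma$.

Core nodes, sensors and latches are called *side nodes*.

Clock $j$ is in *phase* $k$ if $(j,k)$ is falling, $(j,k+1)$ is rising (when $k<m$), and its other nodes are held. The *nominal* velocities of the two moving nodes are $-a_k$ and $\beta a_{k+1}$. For $k<m$, the choice of $\theta'$ makes them solve the two equations $\lambda=0$ exactly when errors and side nodes are ignored.

It remains to couple the clocks to the core and the sensors. We prescribe the force $\phi^{j,k}$ that clock $j$ should exert in each phase $k\ge3$. In the table, $r'$ runs from $1$ to $R$.

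| Phase $k$ | On the core | On sensor $(i,r)$ |
|---|---|---|
| $2r'+1$ (measuring) | $-\frac32\Delta_0\mathbf 1-\omega_j\Gamma\mathbf 1$ | $0$ |
| $2r'+2$ (storing) | $V\mathbf 1$ | $0$ if $r'=r$, otherwise $V$ |
| $m-1$ (loading) | $-\delta^{33}$ on node $1$, $+\delta^{33}$ elsewhere | $0$ |
| $m$ (running) | $\mu c^\circ-\frac32\Delta_0\mathbf 1$ | $\mu$ |

The column $H^{j,k}$ of couplings from $(j,k)$ to the core and the sensors is defined by $H^{j,1}=H^{j,2}=H^{j,m+1}=0$ and
$$-a_kH^{j,k}+\beta a_{k+1}H^{j,k+1}=\phi^{j,k},\qquad 3\le k\le m. \tag{4}$$
Thus $a_kH^{j,k}=-\sum_{k'\ge k}\beta^{k'-k}\phi^{j,k'}$, and the core part of $H^{j,m}$ is $h$ for every $j$. Since $a_m\ge1/(2K^2)$,
$$\|H^{j,m}\|\le4K^{-6},\qquad \|H^{j,k}\|=\tilde O(V)\quad(k<m). \tag{5}$$
There are at most $K^2$ core nodes and sensors. The couplings of one clock node to the side nodes therefore have absolute sum at most $K^{-3}$. Summing rows gives
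$$\|Q-I\|\le\max\left\{\tfrac1{20},\ \|Q^\circ-I\|+\tfrac1K\right\},\qquad \|c\|\le1,\qquad |c|\le1.01. \tag{6}$$
Every entry of $c$ is at least $\Delta_0$. The number of nodes is $1+n((M+4)R+9)$, which lies between $Rn$ and $R^2n$.

## 4 PROOF OF AMPLIFICATION

This section shows that $(Q,c)$ is an $(\eta/3,nT)$-engine, by establishing three statements:

1. The clocks conduct $J$ trials, one after another.
2. In at least $n$ trials, the latches record the leading digits of the core error.
3. In each such trial, the core runs as the old engine.

Fix $E$, $e$ and an initial state as in the definition, with $\|E\|\le\eta/3$. Lemma 1(a) gives $\|u\|\le2$. We regard $u$ as the velocity of $(Q,c+e+Eu)$. The *error* $e+Eu$ has norm at most $\Delta_0/4$, and $\|Eu\|\le\delta^{58}$.

### 4.1 Timing

One check will be used repeatedly. Suppose that $(j,k)$ falls at speed at most $2a_k$ and that $(j,k+1)$ rises. Any other node $(j,k')$ at rest then has
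$$\lambda\ge c_{(j,k')}-2\theta'\theta a_{k'}-2K^{-3}-\Delta_0>0.$$
The same holds for a clock entirely at rest. Once the root has landed, it has $\lambda\ge0.9$. So these nodes are indeed held.

**Lemma 2:** Node $(j,2)$ lands at a time $2+j/J+\tilde O(\beta)$. At that moment $(j,3)$ is positive, while the other nodes of clock $j$ and all side nodes are zero. Within a further time $\tilde O(\delta^8)$, clock $j$ and the side nodes are all zero. Meanwhile the later clocks are in phase $1$, and the root, the earlier clocks, $(j,1)$ and $(j,2)$ are held.

**Proof:** While the root is positive, its row gives $u_0\in[-1.1,-0.9]$. By Lemma 1(a), all other speeds are then at most $3a_1$. The row of $(j,1)$ gives $u_{(j,1)}\ge a_1/2$.

The set of all nodes except the root and the $(j,1)$ is therefore subject to forces of at least $\Delta_0/2$. By Lemma 1(c), it reaches zero in time $\tilde O(\delta^2)$, before the root lands. After that landing, every clock is in phase $1$.

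In phases $1$ and $2$, a clock has its nominal velocities up to $O(\delta^{56})$. It exerts no force on the side nodes in phase $1$. In phase $2$, by (4), it exerts $\tilde O(\delta^{84})$ on the core and $\tilde O(\delta^{52})$ on the sensors. Side nodes at zero thus remain held.

Node $(j,1)$ has $\lambda=0$ from time $0$ until it lands, at time $t$ say. Integrating this equation gives
$$-(2+j/J)a_1+c_{(j,1)}t+\tilde O(\beta)=0,$$
so $t=2+j/J+\tilde O(\beta)$. Phase $2$ lasts $\tilde O(\beta)$ and raises $(j,3)$ to a positive height $\tilde O(\beta^2)$.

Now let $A$ consist of $(j,3),\dots,(j,m)$ and the side nodes. With its neighbours at rest, the forces on $A$ lie between $\Delta_0/2$ and $2a_3$. Its speeds are then at most $3a_3$, and the check above shows that the neighbours are held. By Lemma 1(c), $A$ returns to zero within time $\tilde O(\beta^2/\Delta_0)=\tilde O(\delta^8)$.

This is less than $1/(2J)$, so it happens before the next clock leaves phase $1$. The lemma follows by induction on $j$. ∎

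We call the period after the landing of $(j,2)$, until this return to zero, *trial* $j$. Lemma 2 does not require the measurements in a trial to succeed.

### 4.2 Cancelling the Error

Put $z=\Gamma^{-1}(\frac12\Delta_0\mathbf 1-e_{\mathcal C})$. Since $\|\Gamma^{-1}-I\|\le1/9$, its entries lie in $[0.3\Delta_0,0.7\Delta_0]$.

Trial $j$ is *good* if every $z_i+\omega_j$ is at distance at least $\Delta_R/(2J)$ from the multiples of $\Delta_R$. The shifts $\omega_j$ are equally spaced modulo $\Delta_R$, so each $i$ spoils at most one trial. At least $J-n=n$ trials are therefore good.

Fix a good trial, and define digits and remainders by
$$y^{(1)}=z+\omega_j\mathbf 1,\qquad D^{(r)}_i=\lfloor y^{(r)}_i/\Delta_r\rfloor,\qquad y^{(r+1)}=y^{(r)}-\Delta_rD^{(r)}.$$
Then $0<y_i^{(r)}<\Delta_{r-1}$ and $0\le D_i^{(r)}<M$. For every integer $l$, including $0$,
$$|y_i^{(r)}-l\Delta_r|\ge\delta^{57}/(2J). \tag{7}$$

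The next lemma shows that each pair of phases stores one digit for every core node. We write $\tau_k$ for the duration of phase $k$.

**Lemma 3:** In a good trial the clock passes through phases $3,\dots,m-2$. At the end of phase $2r+2$, the core and the sensors are zero. Latch $(i,r',l)$ is then positive exactly when $r'\le r$ and $l\le D_i^{(r')}$. The latches of round $r$ that are positive cannot land during the next $4\beta^2\tau_{2r+1}$ units of time.

**Proof:** We first analyze the clock in a phase $3\le k\le m-2$. Set its other nodes at rest, ignore the sign constraint on $(j,k+1)$, and subtract the nominal velocities.

By (4), the two deviations and the side velocities solve a problem whose forces are $O(V)$. They are thus $O(V)$ by Lemma 1(a). By (5), the two clock rows improve the bound on the deviations to $\tilde O(V^2)=\tilde O(\delta^{40})$.

Hence $(j,k+1)$ does rise, and the clock is in phase $k$. It exerts the force $\phi^{j,k}+\tilde O(\delta^{60})$. Comparing the rise and the fall of each clock node gives
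$$\tau_{k+1}=\beta\tau_k\bigl(1+\tilde O(\delta^8)\bigr),\qquad 3\le k\le m-3. \tag{8}$$

The sensor and latch rows now read
$$\lambda_{(i,r)}=u_{(i,r)}+\delta^{23}+\phi^{j,k}_{(i,r)}+\delta u_i+\delta\sum_lu_{(i,r,l)}+O(\delta^{56}), \tag{9}$$
$$\lambda_{(i,r,l)}=u_{(i,r,l)}+c_{(i,r,l)}+\delta u_{(i,r)}+\tilde O(\delta^{50}). \tag{10}$$
While a sensor is held, its zero latches are held too. Each of its positive latches falls at speed $c_{(i,r,l)}+\tilde O(\delta^{50})$ and exerts on the core the force
$$\Delta_r\Gamma_i+\tilde O(\delta^{80}). \tag{11}$$

We proceed by induction on $r$, writing $\tau=\tau_{2r+1}$. By (8) and the last assertion of the lemma for earlier rounds, their positive latches stay positive in this round.

*Measuring.* Set the sensors at rest. By (11), the force on the core is
$$\Delta_0\mathbf 1+e_{\mathcal C}-\tfrac32\Delta_0\mathbf 1-\omega_j\Gamma\mathbf 1+\Gamma\sum_{r'<r}\Delta_{r'}D^{(r')}+\tilde O(\delta^{58})=-\Gamma y^{(r)}+\tilde O(\delta^{58}).$$
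So $u_{\mathcal C}=y^{(r)}+\tilde O(\delta^{58})$, which is positive by (7). Equation (9) confirms that the sensors are held. The phase ends with
$$s_i=\tau\bigl(y_i^{(r)}+\tilde O(\delta^{58})\bigr)\le2\tau\delta^{56}.$$

*Storing.* By (9), the sensors of other rounds are held. The force on the core is $V\mathbf 1+\tilde O(\delta^{21})$. By Lemma 1(b), each core node falls at speed at least $V/2$ and is then held. For each $i$ there are three stages.

1. While $i$ falls, (9) and (10) show that sensor $(i,r)$ rises and its latches are held. This lasts $O(\tau\delta^{36})$. Integrating (9), the sensor reaches height $\delta\tau(y_i^{(r)}+\tilde O(\delta^{58}))$.

2. Once $i$ is held, Lemma 1(a) bounds the speeds of the sensor and its latches by $O(\delta^{23})$. Equation (10) improves this to $O(\delta^{24})$ for the latches. By (9), the sensor falls at speed $\delta^{23}+\tilde O(\delta^{25})$, so by (10) all its latches rise. This lasts $O(\tau\delta^{34})$. Integrating (10), each latch reaches height $\delta^2\tau(y_i^{(r)}+\tilde O(\delta^{58}))$.

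3. The sensor is now held, by (9), and the latches fall. The time left in the phase is $\beta\tau+\tilde O(\tau\delta^{34})$. In that time latch $l$ can descend by $\delta^2\tau(l\Delta_r+\tilde O(\delta^{58}))$.

The final height of latch $l$ is therefore the positive part of
$$\delta^2\tau\bigl(y_i^{(r)}-l\Delta_r+\tilde O(\delta^{58})\bigr).$$
By (7), it is positive exactly when $l\le D_i^{(r)}$, and it is then at least $\tau\delta^{59}/(4J)$. Since speeds are at most $2$, such a latch cannot land within time $4\beta^2\tau=4\tau\delta^{64}$. ∎

### 4.3 Running the Old Engine

The latches now cancel the core error down to order $\delta^{57}$. This gain of a factor $\delta$ more than pays for reducing the force by the factor $\mu$.

**Lemma 4:** A good trial contains at least $T$ distinct landing times.

**Proof:** We follow the last two phases for as long as the positive latches stay positive. The durations obtained below, together with (8) and Lemma 3, show that they do so until phase $m$ ends.

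*Loading.* Set the sensors and the zero latches at rest. The positive latches exert a force $\tilde O(\delta^{56})$ on the core. Subtract the nominal clock velocities as before. Lemma 1(a) bounds the two deviations and the core velocities by $2\delta^{33}$. In each core row,
$$|\lambda_i-\Gamma_{ii}u_i-\phi^{j,m-1}_i|\le\delta^{33}/4.$$
Thus node $1$ rises and the other core nodes are held. The sensors and zero latches have $\lambda>0$, as required.

Node $(j,m)$ rises at speed $\beta a_m(1+\tilde O(\delta))$, and (8) extends to $k=m-2$. At the end of the phase, the only positive core node is $1$. Its height $\tau'$ satisfies $0<\tau'\le2\delta^{33}\tau_{m-1}$.

*Running.* Side nodes exert at most $2K^{-3}$ on $(j,m)$. Its speed is therefore between $a_m/2$ and $2a_m$, and
$$\beta\tau_{m-1}/3\le\tau_m\le3\beta\tau_{m-1}.$$
Each sensor at rest has $\lambda\ge\mu/2-\tilde O(\delta)>0$. Each zero latch at rest has $\lambda\ge\delta^{27}-\tilde O(\delta^{30})>0$. These nodes are held.

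Let $\mathcal U$ be the set of positive nodes outside the core. It consists of $(j,m)$, the positive latches, and the first two nodes of each later clock. It is constant during the phase, and $\lambda_{\mathcal U}=0$.

Write $\tilde Q=Q+E$ and $\tilde c=c+e$. Eliminating $u_{\mathcal U}$ shows that the core follows *exactly* the trajectory of the fixed system
$$Q^*=\tilde Q_{\mathcal{CC}}-\tilde Q_{\mathcal{CU}}\tilde Q_{\mathcal{UU}}^{-1}\tilde Q_{\mathcal{UC}},\qquad c^*=\tilde c_{\mathcal C}-\tilde Q_{\mathcal{CU}}\tilde Q_{\mathcal{UU}}^{-1}\tilde c_{\mathcal U}.$$

For $E=0$, node $(j,m)$ removes the term $hh^T$ from $\Gamma$, and the latches contribute $\tilde O(\delta^{60})$. Restoring $E$ changes the first term of $Q^*$ by at most $\eta/3$. It changes the second by $O(\eta/K)$, because $\|Q_{\mathcal{CU}}\|$ and $\|Q_{\mathcal{UC}}\|$ are at most $1/K$. By (3), $\|Q^*-Q^\circ\|\le\eta$.

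The vector $-\tilde Q_{\mathcal{UU}}^{-1}\tilde c_{\mathcal U}$ has entry $-\nu a_m$ at $(j,m)$, where $\nu=1+\tilde O(\delta^{32})$. At each positive latch, its entry is $-c_{(i,r,l)}+O(\delta^{56})$. Hence
$$\begin{aligned}c^*&=\Delta_0\mathbf 1+e_{\mathcal C}+\nu\left(\mu c^\circ-\tfrac32\Delta_0\mathbf 1\right)+\Gamma\sum_{r\le R}\Delta_rD^{(r)}+\tilde O(\delta^{58})\\&=\nu\mu c^\circ-\Gamma\bigl(y^{(R+1)}-\omega_j\mathbf 1\bigr)+\tilde O(\delta^{58}).\end{aligned}$$
So $c^*=\nu\mu(c^\circ+e^\circ)$, where $\|e^\circ\|=\tilde O(\delta^{57})\le\Delta_0/8$.

After rescaling state and time, the core is an admissible perturbation of the old engine, started from an admissible state. It has $T$ landing times within time
$$4\tau'/(\nu\mu)=\tilde O(\delta^{33})\,\tau_{m-1}<\tau_m.$$
∎

**Theorem 1:** For all large $R$ there is a $(\delta^{59},T)$-engine $(Q,c)$ with $n$ nodes, where
$$T\ge2^{R^2/(3\log_2R)},\qquad 2^R/R\le n\le K,\qquad \|Q-I\|\le\tfrac1{10},\qquad |c|\le1.01.$$

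**Proof:** The trials are disjoint and end before time $4$. By Lemma 4, the construction turns an $(\eta,T)$-engine with $n$ nodes satisfying (3) into an $(\eta/3,nT)$-engine.

A single node with $Q=c=1$ is a $(\delta^{58},1)$-engine. Apply the construction to it $L=\lfloor R/\log_2R\rfloor$ times. The successive sizes satisfy $R^i\le n_i\le R^{2i}\le4^R\le K$. Conditions (3) persist by (6) and because $3^L\le1/\delta$. The final engine has
$$T=\prod_{i<L}n_i\ge R^{L(L-1)/2}$$
landing times, which gives the stated bound for large $R$. ∎

## 5 THE LOWER BOUND

### 5.1 The Training Set

Let $N^{1/3}\le P\le N^{100}$ and $0\le\sigma\le1/2$. Take the largest $R$ with $M^{200R}\le N$. Then $R=\Theta(\log N)$ and $\delta\ge N^{-1/200}$.

Number the nodes of the engine of Theorem 1 as $1,\dots,n$, with root $1$. Put $G=Q^{-1}$ and $S=(G-\sigma^2I)^{1/2}$. Since $\|G-I\|\le1/9$, the matrix $S$ exists and $S^{-1}$ has spectral norm at most $1.26$.

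Let $\alpha=10^{-3}$. Define $\gamma\in\mathbb R^n$ by $\gamma_1=\alpha$ and $\gamma_i=\alpha\delta^{60}$ for $i>1$. In $\mathbb R^{n+2}\subset\mathbb R^N$, set
$$f_i=(S_i,0,0),\qquad f_*=(-S^{-1}Gc,1,0),\qquad f_b=(S^{-1}\gamma,-1,1),$$
where $S_i$ is column $i$ of $S$. All these vectors have length at most $2$.

We use one pattern for each $f_i$ and one for $f_*$. The remaining patterns, called *boosters*, are copies of $f_b$. There are at least $\delta^{-62}$ of them. The base inputs are $\bar x_p=Y_p\sqrt N f_p$.

By Gaussian concentration and a union bound, with probability $1-o(1)$ we have, for all $p,q$ and all admissible $\zeta$,
$$d_p^Td_q/N=f_p^Tf_q+\sigma^2[p=q]+O(\delta^{66}),\qquad |d_p|\le3\sqrt N. \tag{12}$$
Here $[p=q]$ is $1$ if $p=q$ and $0$ otherwise. The relevant inner products are
$$f_i^Tf_l+\sigma^2[i=l]=G_{il},\qquad f_i^Tf_*=-(Gc)_i,$$
$$f_i^Tf_b=\gamma_i,\qquad f_*^Tf_b\le-0.99,\qquad f_b^Tf_b\ge2.$$

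### 5.2 Counting Epochs

The boosters make the first epoch carry the weights to an admissible state of the engine. Let $\rho$ be the largest initial value of $|s_p|$. Call the initial weights *regular* if:

- pattern $*$ is wrong;
- at least $\delta^{-61}$ boosters are wrong;
- $s_i\le-\delta\rho$ for some $2\le i\le n$.

**Lemma 5:** If (12) holds and the initial weights are regular, CSD performs at least $T$ epochs, with $T$ as in Theorem 1.

**Proof:** Let $B\ge\delta^{-61}$ be the number of wrong boosters. In the first epoch,
$$g^Td_p/(NB)=f_b^Tf_p+\tilde O(\delta^{61}).$$
This is negative for $p=*$ and positive for every other $p$. No right hyperplane lies ahead, so the algorithm crosses every wrong hyperplane except that of $*$.

Write the step as $tg/(NB)$. The third regularity condition gives $\rho\le2\alpha t\delta^{59}$. After the step, therefore,
$$\alpha t/2\le s_1\le2\alpha t,\qquad 0<s_i\le\delta^{58}s_1\quad(2\le i\le n).$$
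Also $s_*\le-t/2$, and every booster has slack at least $t$.

As long as $*$ stays wrong and the boosters keep positive slack, we have $g=d_*$. The direction is $v=d_*+\sum_i\lambda_id_i$, where $\lambda_i\ge0$ and $\lambda_i$ vanishes unless $s_i=v^Td_i=0$. Put
$$\tilde G=(d_i^Td_l/N)_{i,l},\qquad \tilde q=(d_i^Td_*/N)_i.$$
Let $W$ move with velocity $v/N$. The slack velocities are then $u=\tilde q+\tilde G\lambda$.

These are precisely the conditions defining the velocity of the system $(\tilde G^{-1},-\tilde G^{-1}\tilde q)$. By (12), this system differs from $(Q,c)$ by $\tilde O(\delta^{66})$. Its trajectory therefore has $T$ landing times within time $4s_1\le8\alpha t$.

Since $|v|\le|d_*|$, every slack changes at rate at most $9$. During this period it changes by at most $72\alpha t<t/2$. Neither $*$ nor a booster is reached, and each of the $T$ landing times ends a separate Moving Near epoch. ∎

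**Theorem 2:** There is an absolute constant $\kappa>0$ with the following property. For all large $N$, all $N^{1/3}\le P\le N^{100}$, all $0\le\sigma\le1/2$ and any labels, there are base inputs of length at most $2\sqrt N$ for which the following hold in the model of section 2.2.

(i) With probability $1-o(1)$, simultaneously for all admissible $\zeta$, the patterns are linearly separable and Rosenblatt's rule from zero weights makes fewer than $N$ updates, while CSD from zero weights performs at least $N^{\kappa\log N/\log\log N}$ epochs.

(ii) Suppose that $\sigma>0$ is fixed, $\zeta=0$, and the initial weights are uniform in $[-\frac12,\frac12]^{N+1}$, independently of the data. Then CSD performs at least $N^{\kappa\log N/\log\log N}$ epochs with probability at least $\frac12-o(1)$.

**Proof:** Since $R=\Theta(\log N)$, the number $T$ of Theorem 1 has the required size. For the lower bounds it suffices to check regularity.

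(i) At $W=0$ all patterns are wrong, and $\epsilon_2\ge\delta\epsilon$ with probability at least $1-\delta$. Lemma 5 applies.

For separability, solve the block triangular equations $w^Tf_p=1$. This gives $w\in\mathbb R^{n+2}$ with $|w|=O(\sqrt n)$. With probability $1-o(1)$, for all $p$,
$$(w,0)^Td_p\ge\sqrt N-|w|(\log N+N^{1/6})\ge\sqrt N/2.$$
Novikoff (1962) bounds the number of Rosenblatt updates from zero by the squared ratio of the largest pattern length to the margin. This bound is $O(n)$, which is less than $N$.

(ii) Condition on the initial weights, and let $w$ denote their first $N$ components. Then
$$s_p=\sqrt N\,w^Tf_p+\sigma|w|\chi_p+O(1),$$
where the $\chi_p$ are independent standard normal variables.

Put $A=\log\log N$. Each $w^Tf_p$ has second moment at most $1/3$. By Chebyshev's and Markov's inequalities, with probability $1-o(1)$ we have $|w|\ge\sqrt N/4$, $|w^Tf_b|\le A$, and $|w^Tf_i|\le A$ for at least half of the indices $i\ge2$.

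Given such $w$, each booster and each such $i$ independently has $s_p\le-\sqrt N$ with probability at least $\exp(-O(A^2))=N^{-o(1)}$. Both $n$ and $1/\delta$ exceed a fixed positive power of $N$. So, with probability $1-o(1)$, this happens for at least $\delta^{-61}$ boosters and for at least one $i\ge2$.

Moreover $|w^Tf_p|\le\sqrt{n+2}$ always, and $\max_p|\chi_p|\le\log N$ with probability $1-o(1)$. Hence $\rho\le\sqrt N/\delta$, and the last two regularity conditions hold. Finally, the symmetry $W\mapsto-W$ shows that $*$ is wrong with probability at least $1/2$. ∎

### 5.3 The Gravitational Method

The same engine gives a lower bound in the usual smoothed model for linear programming. In that model the objective and each constraint row, including its right-hand side, have length at most $1$ before perturbation.

**Corollary:** For all large $N$ and all $\sigma'\le1/(10\sqrt N)$, there is such a program with $N$ variables and at most $3N$ constraints with the following property. After independent Gaussian noise of standard deviation $\sigma'$ is added to every coefficient, with probability $1-o(1)$ the feasible region is bounded, it contains the origin, and the steepest feasible path from the origin has at least $N^{\kappa\log N/\log\log N}$ segments.

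**Proof:** Use the vectors of section 5.1 with $\sigma=4\sqrt N\sigma'$. Maximize $f_*^TW/4$ subject to
$$f_i^TW/4\ge-b_i\quad(1\le i\le n),\qquad \pm W_k/2\ge-1/2\quad(1\le k\le N),$$
where $b_1=1/200$ and $b_i=N^{-0.4}$ for $i>1$.

With high probability the perturbed $b_i$, $i>1$, lie in $(0,\delta^{58}b_1)$. The objective and the first $n$ normals, multiplied by $4\sqrt N$, satisfy (12). The second half of the proof of Lemma 5 then gives $T$ landings on a path of length at most $48b_1<1/2$. The perturbed box contains the ball of radius $1/2$, so it does not interfere.

The two noise matrices of the box have spectral norm at most $0.21$ with high probability. Any recession direction $y$ then satisfies $|y|/2\le0.42|y|$, so $y=0$ and the region is bounded. ∎

## 6 CONCLUSIONS

We have shown that random perturbation of the training patterns does not give constrained steepest descent a polynomial running time. The paper contributes:

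- a lower bound of $N^{\Omega(\log N/\log\log N)}$ epochs on constructed training sets, under Gaussian noise of constant variance in every input component, from zero or uniformly random initial weights;
- a smoothed separation from Rosenblatt's rule, which learns the same sets in fewer than $N$ updates;
- the corresponding lower bound for the gravitational method with a point particle.

The results are asymptotic, assume exact arithmetic, and involve large constants. They do not conflict with the good performance reported on benchmarks. Two questions remain open here:

- whether the smoothed complexity is quasi-polynomial or larger;
- whether the algorithm is polynomial on purely random patterns, with no designed base set.
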